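# The least uplift that keeps a non-convex power market with divisible load stable against bilateral contracts

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how small the uplift can be in a multi-period power market with non-convex units and a lossless DC network if no group of participants is to gain by contracting outside the pool. Load is fixed. Load and transmission rights can be contracted in arbitrary fractions, period by period, and payments to the units may be nonlinear and discriminatory.

For generators on a radial network we find the least uplift exactly. In Borokhov's uninode model it is the uplift of his modified convex hull pricing. Our main result concerns an arbitrary network with $m$ lines and $T$ periods, in which the line limits and the total load exceed the size of every unit by a factor of order $\sqrt T\log(2(m+1)T)$. Then the least uplift is exactly the convex hull uplift, and only convex hull settlements attain it. The factor cannot be lowered below order $\sqrt{T\log m}$. The proof rests on a rounding theorem for electrical flows whose error is logarithmic in the size of the network.

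## 1. Introduction

Start-up costs, minimum output limits and other non-convexities can leave a power market without equilibrium prices. The operator then supports the centralized dispatch by uplift payments, which obscure the price signal and must be recovered outside the energy price. The convex hull pricing (CHP) of Hogan and Ring (2003) and Gribik, Hogan, and Pope (2007) compensates all profits lost at linear prices and chooses the prices that minimize this compensation. Its uplift is the Lagrangian duality gap.

Many methods aim to pay less. O'Neill et al. (2005) priced the commitment decisions. Motto and Galiana (2002) and Liberopoulos and Andrianesis (2016) designed uplifts that sum to zero. Azizan et al. (2020) optimized over nonlinear price functions, and Milgrom and Watt (2025) balanced the budget by a markup on consumer prices.

Borokhov (2016, 2017) questioned the definition of the lost profit itself. He argued that a generator loses only those opportunities that it could have realized through bilateral contracts. His modified CHP discards the others and can have a strictly smaller uplift. In a uninode single-period market with fixed load and zero minimum outputs, he found that a reduction requires a unit larger than the load.

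His argument raises a question that does not refer to any particular pricing method. What is the least uplift that protects the pool against all contracts that can physically be performed, and when is it smaller than the duality gap?

This least uplift is a cost of stability in the sense of Bachrach et al. (2009). Avoidable costs can make the core empty (Telser, 1994), and Goemans and Skutella (2004) determined the largest stably recoverable cost in facility location games. Bikhchandani and Ostroy (2002) and Grosz and Vanoli (2026) related stability in combinatorial markets to personalized package prices. Karaca and Kamgarpour (2018) studied the core of an electricity auction with the operator as the only buyer, where the core is never empty.

The core convergence theorems (Debreu and Scarf, 1963; Shapley and Shubik, 1966; Anderson, 1978) do not answer the question. They control errors per participant, or total errors of the order of the number of commodities times the size of a participant. This is also the order of the Shapley–Folkman bound on the whole duality gap (Starr, 1969). To our knowledge, the least uplift has not been determined for networked markets with general non-convex units.

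We obtain exact answers for finitely many units, assuming that the fixed load and the transmission rights are divisible in each period.

- For generators of any size on a radial network, the least uplift is given by a dual problem that decomposes by generator. In the model of Borokhov (2016), this shows that the modified CHP is optimal among all stable settlements (Proposition 2).
- On any DC network whose line limits and total load exceed the unit sizes by a factor of order $\sqrt T\log(2(m+1)T)$, no stable settlement improves on CHP, and only CHP settlements do equally well (Proposition 5). This is the main result. If unit size is measured by the total variation of output over time, a polylogarithmic factor suffices.
- Some growing factor is necessary. There are meshed networks with a factor of order $\sqrt{T\log m}$ in which an arbitrarily small fixed fraction of the CHP uplift suffices (Proposition 6). For generators on radial networks, no growing factor is needed (Proposition 3).

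Section 2 recalls CHP and Section 3 defines contracts and stable settlements. Sections 4 and 5 treat radial and meshed systems. Examples, discussion and conclusions occupy Sections 6–8, and the longer proofs are collected in the Appendix.

## 2. The convex hull pricing

### 2.1 The centralized dispatch problem

We work with periods $t=1,\dots,T$ and a connected lossless DC network with bus set $B$ and $m\ge0$ lines. Each line $e$ has a positive susceptance and a limit $F_e>0$. Let $H$ be the matrix of power transfer distribution factors: its column $b$ lists the line flows when a unit of power is sent from bus $b$ to a fixed reference bus. The load at bus $b$ in period $t$ is $d_{bt}\ge0$, and the total load is $D_t=\sum_b d_{bt}>0$.

Each unit $i$ of a finite set $I$ is located at a bus $b(i)$ and has a compact set $X_i$ of schedules. Its output $g_i(x_i)\in\mathbb R^T$ and its cost $C_i(x_i)$ are continuous on $X_i$. We assume that $X_i$ contains an offline schedule with zero output and zero cost.

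No convexity is assumed, so start-up costs, minimum outputs, ramping limits and minimum run times are all covered. A unit is a *generator* if its outputs are nonnegative. Unless stated otherwise we also allow other units, such as storage and block demand bids.

Given schedules for some of the units, let $y_t\in\mathbb R^B$ denote their outputs in period $t$, summed by bus. The centralized dispatch problem, which we assume feasible, is

$$\nu=\min\Big\{\sum_{i\in I}C_i(x_i):\ x_i\in X_i,\ \ \mathbf 1\cdot(y_t-d_t)=0,\ \ |H(y_t-d_t)|\le F\ \ \forall t\Big\}.\tag{1}$$

Vector inequalities and absolute values are componentwise.

### 2.2 The dual problem

Take multipliers $\lambda_t\in\mathbb R$ for the power balance and $\tau^+_{et},\tau^-_{et}\ge0$ for the two directions of each line. Define

$$\mu=\tau^+-\tau^-,\qquad p_t=\lambda_t\mathbf 1-H^{\mathsf T}\mu_t,\qquad \langle\tau,F\rangle=\sum_{e,t}(\tau^+_{et}+\tau^-_{et})F_e.\tag{2}$$

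At the nodal prices $p$, the largest profit of unit $i$ is $\pi_i(p)=\max_{x_i\in X_i}[p_{b(i)}\cdot g_i(x_i)-C_i(x_i)]$. The dual problem is

$$\nu^D=\sup_{\lambda,\ \tau\ge0}L(\lambda,\tau),\qquad L(\lambda,\tau)=p\cdot d-\langle\tau,F\rangle-\sum_i\pi_i(p).$$

The maximizers give the convex hull prices. The CHP uplift, including the shortfall in congestion revenue, is $\nu-\nu^D$. A competitive equilibrium exists precisely when $L(\lambda,\tau)=\nu$ for some multipliers.

In the *convexified problem*, each unit chooses a finitely supported probability distribution on $X_i$. The constraints of (1) are imposed on the expected outputs, and the expected cost is minimized. By compactness, Carathéodory's theorem and the minimax theorem, this problem has a solution and its value is $\nu^D$.

## 3. The contracts attainable at the market

The capacity of each line, in each direction and period, is held as divisible flowgate rights (Chao and Peck, 1996). A group of participants can trade outside the pool if it balances its own power and holds the rights for its net flows.

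Formally, a *contract* $A=(S,x,q)$ consists of a set of units $S\subseteq I$, schedules $x_i\in X_i$ for $i\in S$, and a contracted load $0\le q\le d$, such that

$$\mathbf 1\cdot(y_t-q_t)=0,\qquad f_t:=H(y_t-q_t),\qquad |f_t|\le F\qquad\forall t .$$

It uses the rights $f^+=\max(f,0)$ and $f^-=\max(-f,0)$. Its cost is $C(A)=\sum_{i\in S}C_i(x_i)$.

A *settlement* $(r,\varphi,\tau)$ of the centralized dispatch pays unit $i$ its cost plus a profit $r_i\ge0$. It charges the load at the rates $\varphi_{bt}$ and pays the holders of rights at the rates $\tau^\pm_{et}\ge0$. Its *uplift* is the deficit of the pool,

$$U=\nu+\sum_i r_i+\langle\tau,F\rangle-\varphi\cdot d .$$

This amount must be raised by a charge that cannot be avoided by contracting. The settlement is *stable* if every contract has nonnegative slack:

$$s(A):=C(A)+\sum_{i\in S}r_i+\tau^+\!\cdot f^++\tau^-\!\cdot f^--\varphi\cdot q\ \ge\ 0.\tag{3}$$

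If (3) fails, the parties to $A$ can all gain by leaving the pool. The *least uplift* $U^*$ is the infimum of $U$ over stable settlements.

The numbers $r_i$ are arbitrary, so every nonlinear or discriminatory payment rule for the units is covered. Discrimination among consumers at the same bus and period cannot lower the uplift either. A contract may take the same fraction of each of their volumes, so stability of the discriminatory rates implies (3) for their average. The same holds for the holders of rights. We therefore read $\varphi$ and $\tau$ as average rates.

Lower bounds on $U^*$ will come from the balanced collections of Bondareva (1963) and Shapley (1967). A *cover* is a finite family of contracts with weights $w_A>0$ such that

$$\sum_{A:\,i\in S_A}w_A\le1\ \ \forall i,\qquad \sum_A w_Aq_A=d,\qquad \sum_A w_A (f^\pm_A)_{et}\le F_e\ \ \forall e,t.\tag{4}$$

Its cost is $\sum_Aw_AC(A)$.

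*Proposition 1.*

(a) For any $\lambda$ and $\tau\ge0$, the settlement $r_i=\pi_i(p)$, $\varphi=p$ given by (2) is stable and has uplift $\nu-L(\lambda,\tau)$. Moreover, $0\le U^*\le\nu-\nu^D$.

(b) If there is a cover of cost $c$, then every stable settlement has $U\ge\nu-c$. In case of equality, every contract of the cover has zero slack, and $\tau^\pm_{et}=0$ wherever the corresponding last inequality in (4) is strict.

*Proof.* For any contract, (2) and the power balance give $p\cdot(y-q)=-\mu\cdot f$. Hence, for any $r$,

$$C(A)+\sum_{i\in S}r_i+\mu\cdot f-p\cdot q=\sum_{i\in S}\big[r_i+C_i(x_i)-p_{b(i)}\cdot g_i(x_i)\big].\tag{5}$$

Since $\tau^+\cdot f^++\tau^-\cdot f^-\ge\mu\cdot f$, the settlement in (a) is stable. The centralized dispatch is itself a contract, and its slack is at most $U$. Thus every stable settlement has $U\ge0$.

For (b), conditions (4) give $0\le\sum_Aw_As(A)\le c+U-\nu$. If $U=\nu-c$, every inequality used in this sum is tight. ■

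A *CHP settlement* is the settlement in (a) for a maximizer of $L$. We ignore the rates $\varphi_{bt}$ with $d_{bt}=0$, since they are never charged.

## 4. The least uplift in uninode and radial systems

Let $\hat\pi_i(\varphi,\tau)$ be the largest profit that unit $i$ can earn by contracting without the other units:

$$\hat\pi_i(\varphi,\tau)=\max\big\{\varphi\cdot q-\tau^+\!\cdot f^+-\tau^-\!\cdot f^--C_i(x_i):\ (\{i\},x_i,q)\text{ is a contract}\big\}.$$

*Proposition 2.* Let the network be a tree, possibly a single bus, and let all units be generators. A settlement is stable if and only if $r_i\ge\hat\pi_i(\varphi,\tau)$ for all $i$. Consequently,

$$U^*=\nu-\sup_{\varphi,\ \tau\ge0}\Big[\varphi\cdot d-\langle\tau,F\rangle-\sum_i\hat\pi_i(\varphi,\tau)\Big].\tag{6}$$

For a single bus, $U^*$ is the duality gap obtained after adding the constraints $g_{it}\le d_t$ to each $X_i$. In the model of Borokhov (2016), which has one bus, one period and zero minimum outputs, the uplift of the modified CHP in its defining limit $\varepsilon\to+0$ equals $U^*$.

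*Proof.* See the Appendix.

Problem (6) is a concave maximization. As in CHP, evaluating its objective takes one scheduling problem per generator. The difference is that a generator can sell at each bus only up to the load there, and only within the line limits. When these restrictions are loose, they bring no saving.

*Proposition 3.* Under the assumptions of Proposition 2, suppose that no output of any generator exceeds the smallest line limit or the smallest positive load $d_{bt}$. Then $U^*=\nu-\nu^D$.

*Proof.* See the Appendix.

## 5. The least uplift in meshed systems

In a meshed network, the counterflow of one unit reduces the rights needed by another. A contract therefore cannot in general be split into single-unit contracts without using more rights.

Instead, we construct contracts that each serve about half of the market. With a continuum of traders, exact halves are supplied by Lyapunov's theorem, as in Schmeidler (1972). With finitely many units, the halves must be accurate enough on every line and in every period at once.

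Put $K=(m+1)T$. We measure unit size either by the largest output or by the largest total variation of output:

$$G=\max_{i,\,x_i,\,t}|g_{it}(x_i)|,\qquad V=\max_{i,\,x_i}\Big(|g_{i1}(x_i)|+\sum_{t<T}|g_{i,t+1}(x_i)-g_{it}(x_i)|\Big).$$

With logarithms to base 2 and a sufficiently large absolute constant $c_0\ge1$, define

$$\Delta=c_0\min\big\{G\sqrt T\,\log(2K),\ \ V\log^{5/2}(2K)\big\}.$$

Since $V\ge G$, we have $\Delta\ge G$.

*Proposition 4.* Suppose that each unit is given a finitely supported probability distribution on its schedules and on an additional option "absent", which has zero output. Then there is a joint distribution with these marginals under which, with probability one,

$$|\mathbf 1\cdot(y_t-\mathbb Ey_t)|\le\Delta,\qquad \|H(y_t-\mathbb Ey_t)\|_\infty\le\Delta\qquad\forall t .$$

*Proof.* See the Appendix.

The bound does not depend on the number of units or on the susceptances. It leads to our main result.

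*Proposition 5.* Consider any market of Section 2 in which

$$F_e\ge8\Delta\ \ \forall e,\qquad D_t\ge8\Delta\ \ \forall t.\tag{7}$$

Then the following hold.

(a) $U^*=\nu-\nu^D$.

(b) A stable settlement has uplift $U^*$ if and only if it is a CHP settlement.

(c) A stable settlement with zero uplift exists if and only if a competitive equilibrium exists.

*Proof.* See the Appendix.

Linear prices for the units and the nodal structure (2) of the load rates were not assumed. Under (7), both follow from stability and minimal uplift, and so does the full compensation of lost profits.

The next result shows that the factor $\sqrt T\log(2K)$ is optimal up to a logarithmic factor. It also shows that no constant factor suffices, even for one period.

*Proposition 6.* Let $T$ be a power of two ($T=1$ is allowed), let $k\ge1$ be an integer, and let $0<\delta\le1$. There is a market with $T$ periods, $10\cdot2^k-4$ lines, a single load bus, and only generators, such that $G=1$, all line limits and total loads are at least $\sqrt{\delta kT}/200$, and

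$$\nu-\nu^D>0,\qquad U^*\le\delta\,(\nu-\nu^D).$$

*Proof.* The market is Example 3 below, and it is analyzed in the Appendix.

## 6. Examples

One way to extend the modified CHP is to keep, besides the offline schedule, only the schedules that occur in some feasible dispatch of the whole system. The first two examples show that this can pay either too little or too much.

*Example 1.* A single bus has load 3 in a single period. Unit 1 produces 0 or 2 at no cost. Unit 2 is either offline or produces 3 at cost 3. Only unit 2 runs in a feasible dispatch, so the extension gives price 1 and no uplift.

However, unit 1 can profitably contract with two thirds of the load. Formula (6) gives

$$U^*=3-\max_p\,[3p-(2p)^+-(3p-3)^+]=2 .$$

*Example 2.* Two buses, each with load 2 in a single period, are joined by a line with limit 1. Each bus has a unit with output range $[0,3]$ and no variable cost. Unit 1 has start-up cost 6 and unit 2 has none. Then $\nu=6$ and $\nu^D=2$. Each unit reaches full output in some feasible dispatch, so the extension leaves the uplift at 4.

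Now take $\varphi=(3,0)$ and $r=0$, and pay the rate 3 only for the rights directed to bus 1. By Proposition 2 this settlement is stable, and its uplift is 3. It is also optimal. Give weight $1/2$ to the contract in which unit 1 serves its own bus. Give weight 1 to the contract in which unit 2 serves its own bus and exports 1. This is a cover of cost 3, so $U^*=3$.

*Example 3.* Fix $T,k,\delta$ as in Proposition 6. Put $F_0=\sqrt{\delta kT}/200$ and choose an integer $D\ge\max\{F_0,2^{k+1}T\}$.

The network contains a load bus and two paths, each with nodes $0,1,\dots,2^k$. Let $u$ range over the dyadic subintervals of $[0,2^k]$ of length $|u|\ge2$. For each $u$ there are two more buses, $u^+$ and $u^-$. The lines are as follows.

- Each path line has limit $F_0$ and a large susceptance $\beta$. All other lines have limit $D$.
- Bus $u^+$ is joined to both endpoints of $u$ on path 1 with susceptance 1, and to the midpoint of $u$ on path 2 with susceptance 2.
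- Bus $u^-$ is joined in the same way with the two paths interchanged.
- Each path node is joined to the load bus. The susceptance of this line is the total susceptance between that node and the buses $u^\pm$.

Let $h_1=\mathbf 1,h_2,\dots,h_T$ be the rows of a Hadamard matrix, and put $a_j=(h_1+h_j)/2\in\{0,1\}^T$. The load is $D$ in every period, and there are three kinds of units.

- Bus $u^+$ has $T$ units. The $j$th is offline or produces $a_j$ at cost $\|a_j\|_1-|u|/2^k$.
- Bus $u^-$ has $T$ units. The $j$th is offline or produces $a_j/2$ at cost $\|a_j\|_1/2$.
- The load bus has $D+1$ backup units. Each produces any vector in $[0,1]^T$ at a cost equal to its energy.

In the convexified problem, the cheap units at $u^+$ can run half of the time without loading the paths. No physical schedules achieve this cancellation. If $F_0\ge1$, every schedule of every unit occurs in a feasible dispatch, so the extension considered above does not reduce the CHP uplift at all.

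## 7. Discussion

Proposition 5 limits what any new pricing method can achieve. Under (7), if the duality gap is positive, every budget-balanced settlement leaves some group of participants with a profitable and physically feasible contract. A method that reports less uplift than CHP must therefore restrict such contracts or charge for entering them.

Proposition 4 is also of use without (7). Apply it to a solution of the convexified problem. By complementary slackness, every resulting schedule maximizes the profit of its unit at any convex hull prices. Total output differs from total load by at most $\Delta$ in each period. When this difference is spread proportionally over the loads, no line is overloaded by more than $2\Delta$. For one period, the error is $O(G\log(m+2))$, whereas the Shapley–Folkman count of mixed units gives $O(G(m+1))$.

The results have limits. We take the cost bids as true, and we use the divisibility of load and rights in each period. Consumers who can contract only their whole daily profile define a different game. We have not estimated $c_0$, and an actual grid with large units need not satisfy (7). For one period, our bounds place the critical factor between orders $\sqrt{\log m}$ and $\log m$. We have not determined its exact order.

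## 8. Conclusion

With divisible load and rights, the attainable opportunities of the participants determine a least uplift that does not depend on the pricing method. For generators on a radial network it is given by (6), and in Borokhov's uninode model the modified CHP attains it. On an arbitrary DC network satisfying (7), it is exactly the duality gap, and only CHP settlements attain it. The required ratio of line limits and total load to unit capacity is $\sqrt T$ up to logarithmic factors, and it must grow with the size of the network.

## Appendix

*Proof of Proposition 2.* The inequalities $r_i\ge\hat\pi_i(\varphi,\tau)$ are the conditions (3) for single-unit contracts, so they are necessary.

Conversely, take any contract. In each period, decompose its flow into paths from generators to contracted loads that follow the direction of the flow, allowing paths of length zero. Grouping the paths by generator gives $q=\sum_{i\in S}q^i$ with $q^i\ge0$, and $f^\pm=\sum_{i\in S}(f^i)^\pm$.

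On a tree, flows are determined by conservation alone. Hence $f^i$ is the DC flow from unit $i$ to the load $q^i$, and each $(\{i\},x_i,q^i)$ is a contract. The slack of the original contract is the sum of their slacks, which proves sufficiency. Since $\hat\pi_i\ge0$, minimizing $U$ over $r$ gives (6).

For a single bus, a single-unit contract is just a schedule with $g_i\le d$. Borokhov (2016, Proposition 3) shows that, in his model, the modified dual value for $\varepsilon>0$ equals the dual value for the sets $X_i(\varepsilon)=\{x_i\in X_i:g_i\le d+\varepsilon_i\}$.

This dual value is the value of the corresponding convexified problem, so it is at most the value for $\varepsilon=0$. By Carathéodory's theorem, that problem has a solution using at most three schedules per unit. By compactness, these schedules and their probabilities converge along a subsequence, as $\varepsilon\to+0$, to a feasible solution for $\varepsilon=0$. The values therefore converge to the value for $\varepsilon=0$, and the uplift converges to $U^*$. ■

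*Proof of Proposition 3.* Take a solution of the convexified problem, with expected outputs $\bar g_i$ and flow $\bar f$. Decompose $\bar f$ into paths as above. If $\bar g_{it}>0$, let $\omega_{it}\in\mathbb R^B$ list the fractions of $\bar g_{it}$ delivered to the loads at each bus. Otherwise put $\omega_{it}=0$; in this case every schedule in the support has $g_{it}=0$.

For each unit $i$ and each schedule $x_i$ in its support, let the unit serve the load $q_t=g_{it}(x_i)\omega_{it}$. By the size assumption, this is a contract. Give it the probability of $x_i$ as its weight. All these contracts send power in the direction of $\bar f$. Their weighted flows sum to $\bar f$ and their weighted loads sum to $d$. They thus form a cover of cost $\nu^D$, and Proposition 1 applies. ■

*Proof of Proposition 4.* For a real matrix $Q$, let $\operatorname{disc}Q$ be the minimum of $\|Q\chi\|_\infty$ over vectors $\chi$ with entries $\pm1$. We use two published results. In both, $Q$ has at most $K$ rows and $K$ columns, and $c$ is an absolute constant.

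- Jiang and Reis (2022, Theorem 1.1): $\operatorname{disc}Q\le c\log(2K)\max|\det Q'|^{1/n}$, where the maximum is over all $n$ and all $n\times n$ submatrices $Q'$ of $Q$.
- Let $\gamma_2(Q)$ be the minimum, over factorizations $Q=RS$, of the largest Euclidean row norm of $R$ times the largest Euclidean column norm of $S$. Then $\operatorname{disc}Q\le c\sqrt{\log(2K)}\,\gamma_2(Q)$. Also, $\gamma_2$ is a norm, does not increase on passing to submatrices, and is multiplicative under Kronecker products. The $n\times n$ lower triangular matrix of ones, $\Lambda_n$, has $\gamma_2(\Lambda_n)\le\log(2n)$. See Matoušek, Nikolov, and Talwar (2020); the discrepancy bound rests on Banaszczyk (1998).

*Step 1: minors of the flow matrix.* Let $M$ be $H$ with the row $\mathbf 1^{\mathsf T}$ added. We claim that every minor of $M$ has absolute value at most 1.

Attach a new root bus to the reference bus by one line. Then column $b$ of $M$ is the flow of a unit transfer from $b$ to the root. Let $N$ be the incidence matrix of the enlarged network without the row of the root, and let $\Sigma$ be the diagonal matrix of the susceptances $\sigma_e$. We have

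$$M=\Sigma N^{\mathsf T}(N\Sigma N^{\mathsf T})^{-1},\qquad NM=\mathrm{Id}.$$

Fix a set of lines $E'$ and a set of buses $B'$ of the same size. Form $P$ from $N$ by replacing the rows in $B'$ with the coordinate vectors of the lines in $E'$. The rows of $PM$ outside $B'$ are rows of the identity, so $\det(PM)=\pm\det M[E',B']$. The Cauchy–Binet formula gives

$$\det(PM)=\frac{\sum_J\sigma_J\det P_J\det N_J}{\sum_J\sigma_J(\det N_J)^2},\qquad\sigma_J=\prod_{e\in J}\sigma_e,$$

where $J$ ranges over sets of $|B|$ columns. Both $N$ and $P$ are totally unimodular. Hence $|\det P_J\det N_J|\le(\det N_J)^2$, which proves the claim. In particular, all entries of $H$ lie in $[-1,1]$.

*Step 2: choosing signs.* Take at most $K$ pairs $(b_j,z_j)$, where $z_j\in\mathbb R^T$ is the difference between the outputs of two options of a unit at bus $b_j$. Define $Q_{(e,t),j}=M_{eb_j}z_{jt}$, where $e$ ranges over the rows of $M$. We show that $\operatorname{disc}Q\le\Delta$.

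The first bound follows the treatment of unions of set systems by Matoušek (2013). Let $Q'$ be an $n\times n$ submatrix, and let $Q'_t$ consist of its $n_t$ rows from period $t$. By Step 1, every $n_t\times n_t$ minor of $Q'_t$ is at most $(2G)^{n_t}$ in absolute value; a minor with a repeated bus vanishes. Fischer's inequality and the Cauchy–Binet formula give

$$(\det Q')^2\le\prod_t\det\big(Q'_tQ_t'^{\mathsf T}\big)\le(2G)^{2n}\prod_t\binom n{n_t}\le(2G)^{2n}\prod_t\Big(\frac{3n}{n_t}\Big)^{n_t}\le(12\,G^2T)^n.$$

The products are over the periods with $n_t>0$. The last step holds because the distribution $(n_t/n)$ has entropy at most $\log T$. The theorem of Jiang and Reis now gives $\operatorname{disc}Q\le cG\sqrt{12T}\log(2K)$.

For the second bound, Kirchhoff's theorem expresses $M$ as a convex combination of the flow matrices $M_J$ of the spanning trees $J$. Each row of $M_J$ is zero or, up to sign, the indicator of the buses below an edge of $J$. In a depth-first order these buses form an interval. The row is thus a signed sum of at most two rows of $\Lambda_{|B|}$. Therefore $\gamma_2(M_J)\le2\log(2K)$, and by convexity $\gamma_2(M)\le2\log(2K)$.

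Let $Z$ be the matrix with columns $z_j$. It equals $\Lambda_T$ times a matrix whose columns have $\ell_1$ norm at most $2V$, so $\gamma_2(Z)\le2V\log(2K)$. Since $Q$ is a submatrix of $M\otimes Z$, we obtain $\operatorname{disc}Q\le4cV\log^{5/2}(2K)$. Both bounds together give $\operatorname{disc}Q\le\Delta$ for $c_0\ge4c$.

*Step 3: rounding.* We use a mean-preserving form of the binary rounding of Lovász, Spencer, and Vesztergombi (1986). Let $\Theta$ be the product of the probability simplices on the finitely many options of the units. For $\theta\in\Theta$, put $Y(\theta)=(M\,\mathbb Ey_t)_t\in\mathbb R^K$, which is linear in $\theta$.

Call $\theta$ *roundable* if it is a convex combination of integer points $\theta'\in\Theta$ with $\|Y(\theta')-Y(\theta)\|_\infty\le\Delta$. We must show that every point is roundable. There are finitely many integer points, so the roundable points form a closed set.

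Suppose first that $\theta$ has at most $2K$ non-integer entries. By closedness, we may assume that all its entries are multiples of $2^{-l}$ for some $l\ge1$. For each unit, an even number of entries are odd multiples of $2^{-l}$. Pair these entries within each unit, which gives at most $K$ pairs in total.

In each pair, move probability $2^{-l}$ from one option to the other. By Step 2, the directions can be chosen so that $Y$ changes by at most $2^{-l}\Delta$ in each coordinate. With probability $1/2$, reverse all the directions. The new random point lies in $\Theta$ and has mean $\theta$. Its entries are multiples of $2^{-(l-1)}$, and no integer entry has changed. After $l$ such steps we reach an integer point, with total error less than $\Delta$. Thus $\theta$ is roundable.

A general $\theta$ is a convex combination of vertices of the polytope $\{\theta'\in\Theta:Y(\theta')=Y(\theta)\}$. Such a vertex has at most $|I|+K$ positive entries. Every unit has at least one positive entry, and a unit with non-integer entries has at least two. The vertex therefore has at most $2K$ non-integer entries and is roundable. All these vertices have the same value of $Y$ as $\theta$, so $\theta$ is roundable. ■

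*Proof of Proposition 5.* (a) Take a solution of the convexified problem, with expected nodal outputs $\bar y$ and flow $\bar f$. Let each unit be absent with probability $1/2$, and halve the probabilities of its schedules. Draw the options from the joint distribution of Proposition 4, and let $S$ be the set of units that are not absent. Put

$$\xi_t=y_t-\tfrac12\bar y_t,\qquad q_t=\Big(\frac12+\frac{\mathbf 1\cdot\xi_t}{D_t}\Big)d_t .$$

Then $\mathbb E\xi=0$, and power is balanced in every period. By (7), $\tfrac38d\le q\le\tfrac58d$. The flows are

$$f_t=\tfrac12\bar f_t+\eta_t,\qquad\eta_t=H\xi_t-(\mathbf 1\cdot\xi_t)\,Hd_t/D_t .$$

The entries of $H$ lie in $[-1,1]$, so $|\eta_{et}|\le2\Delta\le F_e/4$. Hence $|f_{et}|\le3F_e/4$, and every realization is a contract.

Give each realization twice its probability as its weight. Every unit then has total weight 1, the weighted loads sum to $d$, and the weighted cost is $\nu^D$.

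It remains to check the rights. The variable $\eta_{et}$ has mean zero and lies in $[-F_e/4,F_e/4]$. By convexity of the positive part,

$$2\,\mathbb Ef^+_{et}\le\Big(\frac{\bar f_{et}}2+\frac{F_e}4\Big)^++\Big(\frac{\bar f_{et}}2-\frac{F_e}4\Big)^+\le\max\Big\{\bar f_{et},\frac{F_e}2\Big\}\le F_e.\tag{8}$$

The same bound holds for $f^-$ with $-\bar f$ in place of $\bar f$. We have a cover of cost $\nu^D$, and Proposition 1 proves (a).

(b) By Proposition 1(a), CHP settlements are stable and have uplift $\nu-\nu^D$. Conversely, let $(r,\varphi,\tau)$ be stable with this uplift, and put $\mu=\tau^+-\tau^-$. By Proposition 1(b), all contracts of our cover have zero slack. By the same proposition and (8), $\tau^+_{et}=0$ unless $\bar f_{et}=F_e$, and $\tau^-_{et}=0$ unless $\bar f_{et}=-F_e$. It follows that

$$\tau^+\!\cdot f^++\tau^-\!\cdot f^-=\mu\cdot f\qquad\text{whenever }|f_t-\tfrac12\bar f_t|\le\tfrac12F\ \ \forall t.\tag{9}$$

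All flows in this range respect the line limits.

Take a contract of the cover, a period $t$, and two buses with positive load in that period. Shifting a small amount of contracted load between them, in either direction, gives another contract in the range (9). Its slack is nonnegative and linear in the shift, and it vanishes at zero shift. Therefore $\varphi_{bt}+(H^{\mathsf T}\mu_t)_b$ takes a common value $\lambda_t$ at all buses with $d_{bt}>0$.

Define $p$ from $\lambda$ and $\tau$ by (2). Then $\varphi=p$ wherever there is load. By (5) and (9), the slack of any contract in the range (9) is the right-hand side of (5).

Now fix a unit $i$ and any schedule $x_i\in X_i$. The unit is absent from some contract of the cover. Add it to that contract with the schedule $x_i$, and add $g_{it}(x_i)d_t/D_t$ to each $q_t$. The contracted load stays between $d/4$ and $3d/4$, and each flow changes by at most $2G\le F_e/4$. We obtain a contract in the range (9).

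The old contract had zero slack, so the new slack is $r_i+C_i(x_i)-p_{b(i)}\cdot g_i(x_i)$. Stability gives $r_i\ge\pi_i(p)$. Consequently,

$$\nu-\nu^D=U=\nu-L(\lambda,\tau)+\sum_i[r_i-\pi_i(p)]\ \ge\ \nu-L(\lambda,\tau)\ \ge\ \nu-\nu^D .$$

Thus $(\lambda,\tau)$ maximizes $L$ and $r_i=\pi_i(p)$ for all $i$.

(c) An equilibrium gives a stable settlement with $U=0$ by Proposition 1(a). Conversely, a stable settlement with $U=0$ has the least uplift. By (b) it is a CHP settlement, and its multipliers satisfy $L(\lambda,\tau)=\nu$. ■

*Proof of Proposition 6.* We analyze Example 3. The use of orthogonal Haar functions in discrepancy lower bounds goes back to Roth (1954); see also Kunisky (2023).

*Step 1: the dual value.* Let every unit at $u^+$ run with probability $1/2$ and every unit at $u^-$ with probability 1. Let the backup units serve the remaining load. In period $t$, all the buses $u^\pm$ then have the same expected output $\alpha_t=\sum_ja_{jt}/2$.

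The DC equations are solved by the phase angles $0$ at the load bus, $\alpha_t/4$ at every path node, and $\alpha_t/2$ at every bus $u^\pm$. The path lines carry no flow and the other lines carry at most $D$, so this solution is feasible. Since $\sum_u|u|/2^k=k$, we obtain

$$\nu^D\le DT-kT/2.\tag{10}$$

*Step 2: flows on the paths.* Consider one period of any contract. Let $z_u$ be the output at $u^+$ minus the output at $u^-$. Let $f^1,f^2\in\mathbb R^{2^k}$ be the flows on the two paths, both directed from node $0$ to node $2^k$.

The network is symmetric under simultaneously exchanging the two paths and each $u^+$ with $u^-$. Hence $f^1-f^2=\Psi_\beta z$ for a linear map $\Psi_\beta$.

As $\beta\to\infty$, the flows on the other lines converge to those of the network in which each path is contracted to one node. In that network, exchanging just the two contracted nodes preserves all total susceptances, so these nodes have equal angles. The output at $u^\pm$ therefore divides among its three lines in the proportions $\frac14,\frac14,\frac12$. Corresponding nodes of the two paths send equal flows to the load bus.

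Let $\psi_u$ equal $1$ on the path lines in the left half of $u$, $-1$ on those in its right half, and $0$ elsewhere. Conservation of flow along the paths gives

$$\lim_{\beta\to\infty}\Psi_\beta z=\frac14\sum_uz_u\psi_u .$$

The vectors $\psi_u$ are orthogonal and $\|\psi_u\|_2^2=|u|$. We may thus fix $\beta$ so large that

$$\|\Psi_\beta z\|_2^2\ge\frac1{32}\sum_u|u|\,z_u^2\qquad\forall z.\tag{11}$$

*Step 3: summing over periods.* Fix $u$, and let $n_u$ be the number of units at $u^+$ that run in the contract. As a function of time, $z_u=\sum_j\kappa_ja_j$ with $\kappa_j\in\{0,1,\pm\frac12\}$, and at least $n_u$ of the $\kappa_j$ are nonzero. Orthogonality of the $h_j$ gives

$$\sum_tz_{ut}^2=\frac T4\Big[\Big(\kappa_1+\sum_j\kappa_j\Big)^2+\sum_{j\ge2}\kappa_j^2\Big]\ge\frac{Tn_u}{32}.\tag{12}$$

To see the inequality, suppose first that $\kappa_j\ne0$ for some $j\ge2$. Then there are at least $n_u/2$ such indices, and each contributes at least $1/4$ to the bracket. Otherwise $n_u\le1$ and the bracket equals $4\kappa_1^2\ge n_u$.

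The energy supplied by the contract exceeds its cost by $\sum_un_u|u|/2^k$. By (11), (12) and the line limits,

$$\sum_u\frac{n_u|u|}{2^k}\le\frac{1024}{2^kT}\sum_t\|f^1_t-f^2_t\|_2^2\le\frac{2048F_0}{2^kT}\sum_t\big(\|f_t^1\|_1+\|f_t^2\|_1\big).\tag{13}$$

*Step 4: a stable settlement.* Set $\varphi=1$ and $r=0$. Set $\tau^\pm_{et}=2048F_0/(2^kT)$ on the path lines and $\tau^\pm_{et}=0$ on the other lines. Inequality (13) says exactly that this settlement is stable. Its uplift is

$$U=\nu-DT+8192F_0^2,\qquad\text{where } 8192F_0^2\le\delta kT/4 .$$

The backup units alone can serve the load, so $\nu\le DT$ and $U^*\le\delta kT/4$. On the other hand, $U\ge0$ gives $\nu\ge DT-kT/4$. Together with (10), this yields $\nu-\nu^D\ge kT/4$. Hence $U^*\le\delta(\nu-\nu^D)$. ■
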